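\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\wo}{\boldsymbol{w}^{\circ}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calU}{\mathcal{U}}
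\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Risk}{\mathrm{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\PSEP}{\mathsf{PSEP}}

\title{\bf A Characterization of Efficient Robust Learning\\ of Halfspaces, with and without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the perturbation norms for which halfspaces can be learned efficiently and adversarially robustly under arbitrary distributions. An efficient learner, proper or improper, exists if and only if the unit ball has an efficient \emph{promise} separation oracle: one that separates outside points from the ball and may answer arbitrarily on inside points. This is strictly weaker than separation, and it can hold even when the robust loss is undecidable. Under the same condition, we give a proper polynomial-time learner with robust risk $\eta+\eps$ under Massart noise of rate $\eta$.
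\end{abstract}

\section{Introduction}

An adversarially robust predictor has to stay correct when its input is perturbed at test time. How hard it is to learn one depends on the perturbations as well as on the hypothesis class. We study this dependence for halfspaces $h_{\bw}(\bx)=\mathrm{sign}(\ip{\bw,\bx})$ on $\bbR^d$. The adversary may replace $\bx$ by any point of $\calU(\bx)=\bx+\calB$, where $\calB$ is the unit ball of a norm. Given i.i.d.\ examples from an unknown distribution $\calD$, the learner seeks a predictor $h$ of small robust risk
\[
\Risk_{\calU}(h;\calD)=\Pr_{(\bx,y)\sim\calD}\big[\exists \bz\in\calU(\bx):\ h(\bz)\neq y\big].
\]

Montasser, Goel, Diakonikolas and Srebro \cite{MGDS20} proved three results on this problem. An efficient separation oracle for $\calU$ suffices for efficient learning in the realizable setting. An approximate separation oracle is necessary for \emph{evaluating the robust loss} of a halfspace. Finally, under random classification noise of rate $\eta$, a halfspace that is robust to $\ell_p$ perturbations of radius $\gamma$ can be learned to robust risk $\eta+\eps$ at radius $(1-c)\gamma$, for any constant $c>0$, in time polynomial in $1/\gamma$.

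The first two results do not settle which adversaries admit efficient \emph{learning}. A learner need not evaluate its own loss, and it need not output a halfspace. The third result leaves open other norms and stronger noise; Massart noise is raised as a question in \cite{MGDS20}. For which norms, then, is robust learning tractable, and does noise change the answer?

We show that the answer is given by a weaker oracle, and that Massart noise does not change it. A \emph{promise separation oracle} returns a separating hyperplane when it is queried at a point outside $\calB$. At a point inside $\calB$ it returns an arbitrary hyperplane, and the caller is not told which case occurred.

\paragraph{Main Contributions} We prove the following for every norm. The first two items together form our main result, Theorem~\ref{thm:main}.
\begin{enumerate}
\item Halfspaces are efficiently robustly learnable in the realizable setting if and only if $\calB$ has an efficient promise separation oracle. Necessity holds for all learners, including improper ones.
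\item The same oracle suffices to learn a halfspace of robust risk $\eta+\eps$ under Massart noise. The dependence on the margin and on the slack in the radius is polylogarithmic. More generally, the robust risk can be brought within $\eps$ of the \emph{non-robust} error of any given classifier.
\item If the norm is NP-hard to approximate within some constant factor above $2$, then no efficient robust learner exists unless $\mathrm{NP}=\mathrm{RP}$. The constant $2$ is optimal. In particular, learning can be efficient when separation and evaluation of the robust loss are intractable.
\end{enumerate}

\subsection{Related Work}

The closest work is \cite{MGDS20}. Its PAC guarantees (Corollary 3.6 and Theorems 4.1 and 4.5) concern adversaries of the form $\bx+\calB$, as ours do. Its algorithm for robust empirical risk minimization also allows the shape of $\calU(\bx)$ to vary with $\bx$, which we do not consider. Robust learning of halfspaces with agnostic noise and $\ell_p$ perturbations is studied in \cite{DKM20,ZFG21}. The learners of \cite{MHS21} rely on an attack oracle, which finds an adversarial example or reports that there is none. Such an oracle evaluates the robust loss, so by Theorem~\ref{thm:threshold} it is a strictly stronger requirement than ours. For general hypothesis classes, \cite{GLU24} showed that computable robust learning does not require a computable robust loss, and \cite{MHS19} showed that improper learning can be necessary.

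Without robustness, \cite{DGT19} gave the first polynomial-time learner with error $\eta+\eps$ under Massart noise. Then \cite{CKMY20} gave a proper learner and a procedure that distills any classifier into a halfspace. Errors much below $\eta$ are unattainable in general under a cryptographic assumption \cite{DKMR22}. For Euclidean margin $\gamma$, the learners of \cite{CKST24,DZ24} use $\tilde O(1/(\gamma\eps)^2)$ examples; we do not try to match this rate. Section~\ref{sec:massart} borrows the inverse-margin weights of \cite{CKMY20,CKST24,DZ24}, the use of disagreement regions from \cite{CKMY20}, and outlier removal from \cite{BFKV98,DV04}.

The classical equivalences between oracles for convex bodies \cite{GLS88,LSV18} concern oracles that can tell inside from outside, so they do not apply here. Our way of extracting a convex combination from an ellipsoid run follows the ``ellipsoid against hope'' of \cite{PR08}. The necessity proof uses Gaussian smoothing of a classifier, as in \cite{CRK19}, and a form of the level-one inequality \cite{Tal96}. The hardness proof uses Selman's argument for P-selective sets \cite{Sel79}.

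\section{Problem Setup}

Fix a family of norms $\norm{\cdot}$ on $\bbR^d$, one for each dimension under consideration. Let $\calB$ be the unit ball, let $\calU(\bx)=\bx+\calB$, and let $\norm{\bw}_*=\max_{\bz\in\calB}\ip{\bw,\bz}$ be the dual norm. Algorithms are given a number $R\geq1$ such that
\[
\norm{\bz}_2/R\leq\norm{\bz}\leq R\norm{\bz}_2\qquad\text{for all }\bz.
\]
The dual norm then satisfies the same bounds. The instance space $\calX$ consists of the rational vectors of bit complexity at most $b$ and Euclidean norm at most $R$. Counting points on the hyperplane as errors, the robust loss of $h_{\bw}$ on $(\bx,y)$ is $\ind[y\ip{\bw,\bx}\leq\norm{\bw}_*]$. We write $\err(f)=\Pr_{\calD}[f(\bx)\neq y]$ for the ordinary error.

\begin{definition}[Robust Halfspaces with Massart Noise]
\label{def:model}
Let $\tau\in(0,1]$ and $\eta\in[0,1/2)$. A distribution $\calD$ on $\calX\times\{\pm1\}$ has \emph{slack} $\tau$ and \emph{Massart noise} $\eta$ if there is $\bw^*$ with $\norm{\bw^*}_*\leq1$ such that, almost surely,
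\[
|\ip{\bw^*,\bx}|\geq1+\tau\qquad\text{and}\qquad \Pr[y\neq h_{\bw^*}(\bx)\mid\bx]\leq\eta .
\]
The \emph{realizable} setting is the case $\eta=0$. \emph{Random classification noise} is the case in which the conditional probability equals $\eta$ for all $\bx$.
\end{definition}

The size of an instance is $n=d+b+\log(R/\tau)$. The term $\log(1/\tau)$ plays the role that the bit complexity of a solution plays in \cite{MGDS20}. For example, if $\calB$ is an $\ell_1$ or $\ell_\infty$ ball with a $b$-bit radius, then the best slack is determined by a linear program, and it is at least $2^{-\poly(d,b)}$ whenever some halfspace has zero robust risk on the clean labels.

\begin{definition}[Efficient Robust PAC Learning]
An \emph{efficient robust learner} receives $d,b,R,\tau,\eta,\eps,\delta$ and examples from a distribution as in Definition~\ref{def:model}. It runs in time $\poly(n,1/\eps,1/\delta,1/(1-2\eta))$, and with probability at least $1-\delta$ it outputs a predictor $h$ with $\Risk_{\calU}(h;\calD)\leq\eta+\eps$. The predictor may be any $\{\pm1\}$-valued function that can be evaluated at rational points in polynomial time. The learner is \emph{proper} if $h$ is always a halfspace.
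\end{definition}

\paragraph{Conventions} A subroutine called on an input that violates its promise is stopped at its time bound and returns an arbitrary answer. It is convenient to split the slack between the two constraints on the target by setting $\wo=\bw^*/(1+\tau/2)$. Then
\begin{equation}
\label{eq:target}
\norm{\wo}_*\leq1-\tau/3,\qquad \norm{\wo}_2\leq R,\qquad |\ip{\wo,\bx}|\geq1+\tau/3\ \text{ almost surely}.
\end{equation}

\section{The Realizable Setting}

This section shows that promise separation is sufficient for robust learning (Theorem~\ref{thm:sufficient}), that it is necessary (Theorem~\ref{thm:necessary}), and that it is weaker than separation (Theorem~\ref{thm:threshold}). We define the oracle for a general norm $N$, since we will also need it for the dual of $\norm{\cdot}$.

\begin{definition}
A \emph{promise separation oracle} $\PSEP_N(\bv,\tau)$ takes a rational vector $\bv$ and $\tau\in(0,1]$, and returns a rational vector $\bu$ such that:
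\begin{itemize}
\item if $N(\bv)\geq1+\tau$, then $\ip{\bu,\bv}>N_*(\bu)$, where $N_*$ is the dual of $N$;
\item otherwise, $\bu$ is arbitrary.
\end{itemize}
It is \emph{efficient} if it can be implemented with failure probability $\delta$ in time $\poly(n,1/\delta)$, where $b$ is now the bit complexity of the input. We write $\PSEP$ and $\PSEP_*$ for the oracles of $\norm{\cdot}$ and $\norm{\cdot}_*$.
\end{definition}

Each of our procedures makes a polynomial number of oracle calls, bounded in advance. By a union bound we may therefore treat all calls as successful.

\begin{theorem}[Main Theorem]
\label{thm:main}
For every family of norms, the following are equivalent.
\begin{enumerate}
\item[(i)] Halfspaces have an efficient robust learner, possibly improper, in the realizable setting.
\item[(ii)] The norm has an efficient promise separation oracle.
\item[(iii)] Halfspaces have an efficient proper robust learner under Massart noise of every rate $\eta<1/2$.
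\end{enumerate}
\end{theorem}

The proof is completed at the end of Section~\ref{sec:massart}.

\subsection{A promise separation oracle is sufficient for robust empirical risk minimization}

\begin{theorem}
\label{thm:sufficient}
Given $m$ examples that are realizable with slack $\tau$, one can find a halfspace with zero robust loss on all of them using $\poly(m,n)$ time and calls to $\PSEP$.
\end{theorem}

The algorithm of \cite{MGDS20} checks whether each candidate is robust, which our oracle does not allow. We instead look for $\bw$ with $y_i\ip{\bw,\bx_i}>1$ and $\norm{\bw}_*\leq1$, and we call the oracle only at points that the data prove to be outside $\calB$. We use the Ellipsoid method in the following form.

\begin{lem}[see Theorem 3.2.1 in \cite{GLS88}]
\label{lem:ellipsoid}
For $M\geq1$ and $\xi\in(0,1)$, there is a polynomial-time procedure that makes $\poly(d,\log(M/\xi))$ adaptive queries $\bz_t$ and receives arbitrary rational vectors $\ba_t$ as answers. The queries satisfy $\norm{\bz_t}_2\leq2M$ and have bit complexity $\poly(d,\log(M/\xi))$. For every $\bz$ with $\norm{\bz}_2\leq M$, some query satisfies
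\[
\ip{\ba_t,\bz_t-\bz}\leq\xi\norm{\ba_t}_2 .
\]
\end{lem}

\begin{proof}
Stop if an answer is zero. Otherwise run the central-cut method, starting from the ball of radius $2M$, until the volume is smaller than that of a ball of radius $\xi$. A center outside the initial ball is cut off without a query. If the conclusion failed for $\bz$, the ball of radius $\xi$ around $\bz$ would survive every cut.
\end{proof}

Let $\kappa\in(0,1)$. A \emph{$\kappa$-tester} receives $\bw$ with $\norm{\bw}_2\leq2R$, and either accepts it or returns a vector $\ba$ with $\ip{\ba,\wo-\bw}>\kappa\norm{\ba}_2$. The next lemma serves both here and in the noisy setting.

\begin{lem}
\label{lem:hull}
Given a $\kappa$-tester and $\PSEP$, one can compute a convex combination $\hat\bw$ of accepted vectors with $\norm{\hat\bw}_*\leq1$. The procedure runs in polynomial time and makes $\poly(d,\log(R/(\tau\kappa)))$ calls.
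\end{lem}

\begin{proof}
We first show how to compute, for any $\bv$, an accepted vector $\bw$ and a vector $\bu$ such that
\begin{equation}
\label{eq:response}
\norm{\bu}_*\leq1-\tau/8\qquad\text{and}\qquad\ip{\bw-\bu,\bv}\leq0.
\end{equation}
Run Lemma~\ref{lem:ellipsoid} with $M=R$ and $\xi=\min\{\kappa,\tau/(12R)\}$, passing each query to the tester. Answer $\bv$ if the tester accepts, and $-\ba$ if it returns $\ba$. No rejected query satisfies the conclusion of that lemma for $\bz=\wo$. Hence some query is accepted, and the accepted query $\bw$ minimizing $\lambda=\ip{\bw,\bv}$ satisfies
\[
\lambda\leq\ip{\wo,\bv}+\xi\norm{\bv}_2\leq(1-\tau/3+\tau/12)\norm{\bv}=(1-\tau/4)\norm{\bv}.
\]
If $\lambda\leq0$, take $\bu=0$. Otherwise $\bv'=(1-\tau/8)\bv/\lambda$ has norm at least $1+\tau/8$, so $\bc=\PSEP(\bv',\tau/8)$ satisfies $\ip{\bc,\bv'}>\norm{\bc}_*$. Then $\bu=\lambda\bc/\ip{\bc,\bv}$ satisfies \eqref{eq:response}.

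Now run Lemma~\ref{lem:ellipsoid} with $M=1$ and $\xi'=\tau/(24R^2)$. For a query $\bv_t$, compute $(\bw_t,\bu_t)$ as in \eqref{eq:response} and answer $\bu_t-\bw_t$, which has Euclidean norm at most $3R$. Use convex quadratic programming to find the point $\bp=\sum_t\alpha_t(\bw_t-\bu_t)$ of least Euclidean norm in the convex hull of the vectors $\bw_t-\bu_t$. If $\bp\neq0$, apply the lemma to $\bz=\bp/\norm{\bp}_2$. For some $t$,
\[
\norm{\bp}_2\leq\ip{\bw_t-\bu_t,\bz}\leq\ip{\bu_t-\bw_t,\bv_t-\bz}\leq3R\xi'=\frac{\tau}{8R},
\]
where the first inequality is the optimality of $\bp$ and the second is \eqref{eq:response}. Thus $\norm{\bp}_*\leq\tau/8$, and $\hat\bw=\sum_t\alpha_t\bw_t=\bp+\sum_t\alpha_t\bu_t$ has dual norm at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sufficient}]
Accept $\bw$ if $y_i\ip{\bw,\bx_i}>1$ for all $i$, and otherwise return $y_i\bx_i$ for a violated $i$. By \eqref{eq:target} this is a $\tau/(4R)$-tester. The vector given by Lemma~\ref{lem:hull} satisfies $y_i\ip{\hat\bw,\bx_i}>1\geq\norm{\hat\bw}_*$ for all $i$.
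\end{proof}

\subsection{A promise separation oracle is necessary, even for improper learning}

\begin{theorem}
\label{thm:necessary}
If halfspaces have an efficient robust learner in the realizable setting, proper or not, then the norm has an efficient promise separation oracle.
\end{theorem}

For a proper learner this is immediate: train it on $(\bv,+1)$ and return its weight vector. An improper learner returns a black box, which contains no visible hyperplane and whose robustness we cannot check. We will train it on Gaussian clouds and use its predictions to walk towards a point of $\calB$ on a prescribed hyperplane. This implements $\PSEP_*$. The first two lemmas explain why that is enough.

\begin{lem}
\label{lem:merge}
Let $N$ be $\norm{\cdot}$ or $\norm{\cdot}_*$, and let $\xi\in(0,1]$. Given $\PSEP_N$ and vectors $\ba_1,\dots,\ba_L$ with $\min_iN(\ba_i)\leq1$, one can compute a convex combination $\ba$ of them with $N(\ba)\leq1+\xi$, in time polynomial in the input length and $\log(R/\xi)$.
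\end{lem}

\begin{proof}
Assume $L\geq2$, and let $\ell=\lceil\log_2L\rceil$ and $M\geq\max_i\norm{\ba_i}_2$. Take the least $J\geq1$ with $2MR\,2^{-J}\leq\xi/(4\ell)$, and let $\sigma=\xi/(4J\ell)$.

Consider a pair $\ba,\ba'$ in the convex hull of the input and a number $t\geq1$. A \emph{step} computes $\bv=(\ba+\ba')/2$ and $\bu=\PSEP_N(\bv/t,\sigma)$. It keeps the endpoint with the smaller value of $\ip{\bu,\cdot}$, replaces the other by $\bv$, and multiplies $t$ by $1+\sigma$. We claim that a step preserves the property that some endpoint has norm at most $t$. Say $N(\ba)\leq t$. If $N(\bv)<(1+\sigma)t$, the claim is clear. Otherwise $\ip{\bu,\bv}>tN_*(\bu)\geq\ip{\bu,\ba}$, so $\ba$ is kept.

After $J$ steps, $N(\ba-\ba')\leq\xi/(4\ell)$. So if an initial endpoint had norm at most the initial $t$, both final endpoints have norm at most $\Gamma t$, where $\Gamma=(1+\sigma)^J(1+\xi/(4\ell))\leq e^{\xi/(2\ell)}$. Merge the $L$ vectors in pairs in this way for $\ell$ rounds, starting round $j$ with $t=\Gamma^{j-1}$. The result has norm at most $e^{\xi/2}\leq1+\xi$.
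\end{proof}

\begin{lem}
\label{lem:dual}
If $\norm{\cdot}_*$ has an efficient promise separation oracle, then so does $\norm{\cdot}$.
\end{lem}

\begin{proof}
Let $\norm{\bv}\geq1+\tau$, and fix $\bu^*$ with $\norm{\bu^*}_*=1$ and $\ip{\bu^*,\bv}=\norm{\bv}$. Put $\sigma=\tau/8$, and run Lemma~\ref{lem:ellipsoid} with $M=R$ and $\xi=\min\{\sigma/R,\tau/(2\norm{\bv}_1)\}$.

If a query $\bu_t$ has $\ip{\bu_t,\bv}<1+\tau/2$, answer $\ba_t=-\bv$. Then $\ip{\ba_t,\bu_t-\bu^*}>\tau/2\geq\xi\norm{\ba_t}_2$. Otherwise add $\bu_t$ to a list and answer $\ba_t=\PSEP_*(\bu_t/(1+\sigma),\sigma)$. If $\norm{\bu_t}_*\geq(1+\sigma)^2$, then $\ip{\ba_t,\bu_t}>(1+\sigma)\norm{\ba_t}$, and so $\ip{\ba_t,\bu_t-\bu^*}>\sigma\norm{\ba_t}\geq\xi\norm{\ba_t}_2$.

By Lemma~\ref{lem:ellipsoid} with $\bz=\bu^*$, the list must contain a vector of dual norm below $(1+\sigma)^2$. Lemma~\ref{lem:merge}, applied after rescaling, gives a convex combination $\bu$ of the list with $\norm{\bu}_*\leq(1+\sigma)^3<1+\tau/2\leq\ip{\bu,\bv}$.
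\end{proof}

For the rest of this subsection, fix an efficient realizable learner and a query $\bc$ to $\PSEP_*$ with $\norm{\bc}_*\geq1+\tau$. Define
\[
H=\{\bz:\ip{\bc,\bz}=1+\tau/2\},\qquad V=\bc^\perp,\qquad C=\calB\cap H.
\]
By the promise, there is $\bq_0\in H$ with $\norm{\bq_0}\leq(1+\tau/2)/(1+\tau)\leq1-\tau/4$. Our goal is a point of $H$ that is close to $C$. All distances below are Euclidean.

Let $\bg,\bg'$ be independent standard Gaussians in $V$, and let $\bG=\bg+\bg'$. Cauchy--Schwarz applied to the likelihood ratio gives, for every measurable $E\subseteq V$ and every $\bs\in V$,
\begin{equation}
\label{eq:shift}
\Pr[\bg+\bs\in E]^2\leq e^{\norm{\bs}_2^2}\Pr[\bg\in E],\qquad
\Pr[\bG+\bs\in E]^2\leq e^{\norm{\bs}_2^2/2}\Pr[\bG\in E].
\end{equation}
We describe the reduction with real arithmetic. The learner and its predictors will see only rounded vectors, so it suffices to generate polynomially many bits of each Gaussian. The iterates can likewise be rounded within $H$, with an error exponentially smaller than the progress of a step.

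The next lemma is our only use of the learner. It is essential that $K$ is a constant, and this is where we use that the sample size is polynomial in $1/\eps$.

\begin{lem}
\label{lem:smooth}
There is a constant $K\geq1$, depending only on the learner, with the following property. For every $\zeta\in(0,1]$ one can choose an integer $k\geq5$ such that $\eps_0:=e^{-k^2/2}\geq1/\poly(n,\log(1/\zeta))$ and the following holds. Given $\bx\in H$ with $\norm{\bx}_2\leq3R$ and $\Delta\in[\zeta,R]$, put $\rho=\Delta/(Kk)$. In time $\poly(n,\log(1/\zeta))$ one can produce a predictor $h$ such that, if $\dist(\bx,C)\geq\Delta$, then with probability at least $3/4$ every $\bq\in C$ satisfies
\begin{equation}
\label{eq:smooth}
\Pr_{\bG}[h(\bx-\bq+\rho\bG)=-1]\leq\eps_0\qquad\text{and}\qquad\Pr_{\bG}[h(\bq-\bx+\rho\bG)=+1]\leq\eps_0 .
\end{equation}
\end{lem}

\begin{proof}
We train the learner on examples $(y(\bx+\rho\bG),y)$, where $y$ is a uniform sign. Suppose $\dist(\bx,C)\geq\Delta$.

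\emph{Realizability.} Let $\bnu\in V$ be the unit vector pointing from the projection of $\bx$ on $C$ towards $\bx$. Every point of the convex set $P=\{\bz\in H:\ip{\bnu,\bz-\bx}\geq-\Delta/2\}$ is at distance at least $\Delta/2$ from $C$. Let $\tau'=\tau\zeta/(25R)$ and $t=4\tau'/\tau$. If $\bz\in H$ and $\norm{\bz}\leq1+\tau'$, then $(1-t)\bz+t\bq_0\in C$, and hence $\dist(\bz,C)\leq3Rt<\Delta/2$. So $P$ is disjoint from $(1+\tau')\calB$, and there is $\bw^*$ with $\norm{\bw^*}_*=1$ and $\ip{\bw^*,\bz}\geq1+\tau'$ on $P$.

Call $\bG$ \emph{typical} if $\ip{\bnu,\bG}\geq-Kk/2$ and $\norm{\bG}_2\leq\sqrt2(\sqrt d+Kk)$. Conditioned on $\bG$ being typical, the training distribution is realizable with slack $\tau'$, and its points have Euclidean norm at most $6Rd$. By Gaussian concentration, $\bG$ is atypical with probability at most $e^{-K^2k^2/16}+e^{-K^2k^2/2}\leq2\eps_0^{K^2/8}$.

\emph{Rounding.} Let $[\bz]$ be $\bz/(1+\tau'/2)$ with its coordinates rounded towards zero, finely enough that the rounding error has $\norm{\cdot}$-norm at most $\tau'/8$. We give the learner the rounded examples, which have slack at least $\tau'/3-\tau'/8\geq\tau'/5$. If it returns $\tilde h$, we set $h(\bz)=\tilde h([\bz])$. Whenever $\norm{\bz-\bz'}\leq1$, we have $\norm{[\bz]-[\bz']}\leq1-\tau'/3+\tau'/4\leq1$. So the robust risk of $h$ is at most that of $\tilde h$ on the rounded distribution. The rounded instance has size at most some $n'=\poly(n,\log(1/\zeta))$, with $n'\geq2$, that does not depend on $K$ or $k$.

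\emph{Parameters.} For some constant $A$, the learner needs $m\leq(n'/\eps_0)^A$ examples to reach robust risk $\eps_0/4$ with probability $7/8$. Let $k\geq5$ be the least integer with $\eps_0\leq1/n'$, and choose $K$ with $K^2/8\geq2A+2$. Then $m\leq\eps_0^{-2A}$, so all $m$ examples are typical with probability at least $1-2\eps_0^2\geq7/8$. Thus, with probability at least $3/4$, the robust risk of $h$ under the unconditioned distribution is at most $\eps_0/4+2\eps_0^2\leq\eps_0/2$. Its robust risk given either label is then at most $\eps_0$. Since $\pm\bq\in\calB$ and $\bG$ is symmetric, \eqref{eq:smooth} follows.
\end{proof}

A predictor satisfying \eqref{eq:smooth} reveals a direction that has constant correlation with $\bx-\bq$, though only with inverse polynomial probability.

\begin{lem}
\label{lem:direction}
Let $k\geq5$, $\eps_0=e^{-k^2/2}$ and $\Lambda\geq1$. Suppose that $h:V\to\{\pm1\}$ and an unknown $\be\in V$ satisfy
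\[
\norm{\be}_2\leq\Lambda k,\qquad\Pr[h(\be+\bG)=-1]\leq\eps_0,\qquad\Pr[h(-\be+\bG)=+1]\leq\eps_0 .
\]
With $O(d\Lambda^2/\eps_0^2)$ evaluations of $h$, one can produce $\bu\in V$ such that $\norm{\bu}_2\leq2$ and $\ip{\bu,\be}\geq k/32$ with probability at least $\eps_0^{2\Lambda^2}/(512\Lambda^2)$.
\end{lem}

\begin{proof}
Let $F(\bz)=\Pr[h(\bz+\bg')=1]$ and $\Psi=\ln(F+\eps_0)$. Then $\nabla F(\bz)=\Ex[\bg'\,\ind[h(\bz+\bg')=1]]$. For every unit vector $\bnu\in V$,
\[
\ip{\bnu,\nabla F}\leq kF+\Ex\max\{\ip{\bnu,\bg'}-k,0\}\leq kF+\eps_0 .
\]
Hence $\norm{\nabla\Psi}_2\leq k$ everywhere.

Jensen's inequality gives $\Ex\Psi(-\be+\bg)\leq\ln(2\eps_0)$. Concavity of the logarithm gives $\Psi\geq(1-F)\ln\eps_0$, so $\Ex\Psi(\be+\bg)\geq\eps_0\ln\eps_0\geq-1$. The second expectation therefore exceeds the first by at least $k^2/2-\ln2-1\geq k^2/4$. By the mean value theorem, there is $t\in[-1,1]$ with
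\[
\Ex\ip{\nabla\Psi(t\be+\bg),\be}\geq k^2/8 .
\]
The inner product never exceeds $\Lambda k^2$. So the set $E=\{\bz:\ip{\nabla\Psi(\bz),\be}\geq k^2/16\}$ satisfies $\Pr[t\be+\bg\in E]\geq1/(16\Lambda)$, and \eqref{eq:shift} gives $\Pr[\bg\in E]\geq e^{-\Lambda^2k^2}/(256\Lambda^2)$.

Draw $\bg$, and estimate $F(\bg)$ and $\nabla F(\bg)$ by sample means $\hat F$ and $\hat\nabla$. By Chebyshev's inequality, both errors are at most $\eps_0/(64\Lambda)$ with probability at least $1/2$. In that case $\bu=\hat\nabla/(k(\hat F+\eps_0))$ satisfies
\[
\Big\lVert\bu-\frac{\nabla\Psi(\bg)}{k}\Big\rVert_2\leq\frac{\norm{\hat\nabla-\nabla F(\bg)}_2+k|\hat F-F(\bg)|}{k\eps_0}\leq\frac1{32\Lambda}.
\]
If also $\bg\in E$, then $\norm{\bu}_2\leq2$ and $\ip{\bu,\be}\geq k/16-k/32$.
\end{proof}

We can afford only constantly many consecutive uses of Lemma~\ref{lem:direction}, and we cannot see which of them succeed. The next lemma recovers high confidence through a tournament. Its basis is that the midpoint of two distant points of a Euclidean ball lies well inside the ball.

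\begin{lem}
\label{lem:contract}
Let $\theta=(1000K)^{-2}$. Given $\bp\in H$ and $D\in[\tau/(4R),R]$ with $\dist(\bp,C)\leq D$, one can compute in time $\poly(n,\log(1/\delta))$ a point $\bp'\in H$ such that $\dist(\bp',C)\leq(1-\theta/4)D$ with probability at least $1-\delta$.
\end{lem}

\begin{proof}
Let $W=\{\bx\in H:\norm{\bx-\bp}_2\leq D\}$. Its points have Euclidean norm at most $3R$. We use Lemma~\ref{lem:smooth} with $\zeta=\theta\tau/(4R)$. We will compute a point $\hat\bx\in W$ and return
\[
\bp'=\bp+\tfrac\theta2(\hat\bx-\bp).
\]
If $\dist(\bp,C)\leq(1-\theta)D$, any $\hat\bx\in W$ will do. So assume that the projection $\bq$ of $\bp$ on $C$ is at distance $D_1\in((1-\theta)D,D]$ from $\bp$. It then suffices to ensure $\norm{\hat\bx-\bq}_2\leq D/2$, since this gives $\norm{\bp'-\bq}_2\leq(1-\theta/2)D+\theta D/4$.

Call $\bx\in W$ \emph{near} if $\dist(\bx,C)<\theta D$. All $\bz\in C$ satisfy $\ip{\bz-\bp,\bq-\bp}\geq D_1^2$. So a near point satisfies $\ip{\bx-\bp,\bq-\bp}\geq D_1^2-\theta DD_1$, and therefore
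\begin{equation}
\label{eq:near}
\norm{\bx-\bq}_2^2\leq D^2-D_1^2+2\theta DD_1\leq4\theta D^2 .
\end{equation}

\emph{Step 1: a list that contains a near point.} Put $\Lambda=2K/\theta$ and $\omega=\theta/(32K)$. We run a walk in $W$ starting from $\bp$. At a point $\bx$, obtain $h$ from Lemma~\ref{lem:smooth} with $\Delta=\theta D$, and obtain $\bu$ by applying Lemma~\ref{lem:direction} to $\bz\mapsto h(\rho\bz)$. Move to the projection $\bx'$ of $\bx-\omega D\bu/4$ on $W$.

Suppose $\bx$ is not near. With probability at least $3/4$, the hypotheses of Lemma~\ref{lem:direction} hold for $\be=(\bx-\bq)/\rho$, as $\norm{\be}_2\leq2D/\rho=\Lambda k$. Since $\Lambda$ is a constant, with probability at least $1/\poly(n)$ we get $\norm{\bu}_2\leq2$ and $\ip{\bu,\bx-\bq}\geq\rho k/32=\omega D$. Because $\bq\in W$, this implies
\[
\norm{\bx'-\bq}_2^2\leq\norm{\bx-\bq}_2^2-\omega^2D^2/4 .
\]
The initial squared distance is at most $D^2$, so this decrease cannot occur in each of the first $T=\lceil4/\omega^2\rceil+1$ steps. As $T$ is a constant, a walk of $T$ steps visits a near point with probability at least $1/\poly(n)$. Run $\poly(n)\log(2/\delta)$ independent walks and list all the points visited. With probability at least $1-\delta/2$, the list contains a near point.

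\emph{Step 2: a tournament.} Every two listed points $\bx,\bx'$ at distance more than $D/4$ play a match. Their midpoint $\bv$ satisfies $\norm{\bv-\bp}_2^2\leq(1-1/64)D^2$ by the parallelogram law, so
\[
\dist(\bv,C)\geq(1-\theta)D-(1-1/128)D\geq D/256 .
\]
Obtain $h$ from Lemma~\ref{lem:smooth} at $\bv$ with $\Delta=D/256$, so that now $\rho=D/(256Kk)$. Draw $\bG$, and vote for $\bx$ if $h(\bv-\bx+\rho\bG)=+1$ and for $\bx'$ otherwise.

Suppose $\bx$ is near. By \eqref{eq:near}, the shift $\bs=(\bq-\bx)/\rho$ has $\norm{\bs}_2^2\leq4\theta(256Kk)^2\leq k^2/2$. When \eqref{eq:smooth} holds at $\bv$, its first inequality and \eqref{eq:shift} bound the probability of voting for $\bx'$ by $(e^{k^2/4}\eps_0)^{1/2}=e^{-k^2/8}<1/20$. Overall, the vote goes to $\bx$ with probability more than $2/3$. If instead $\bx'$ is near, then $\bv-\bx=\bx'-\bv$, and the second inequality of \eqref{eq:smooth} gives the same conclusion for $\bx'$.

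Decide each match by the majority of $O(\log(L/\delta))$ independent votes, where $L$ is the length of the list. With probability at least $1-\delta/2$, no near point loses a match. Let $\hat\bx$ be any undefeated point, or $\bp$ if there is none. When both steps succeed, a listed near point is undefeated, and it defeats every listed point farther than $D/4$ from it. Hence $\norm{\hat\bx-\bq}_2\leq D/4+2\sqrt\theta D\leq D/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
The projection of the origin on $H$ is within distance $R$ of $C$. Starting there with $D=R$, apply Lemma~\ref{lem:contract} $O(\log(4R/\tau))$ times to obtain $\bp\in H$ with $\dist(\bp,C)\leq\tau/(4R)$. Then $\norm{\bp}\leq1+\tau/4<1+\tau/2=\ip{\bp,\bc}$, so $\bp$ is a correct answer to $\PSEP_*(\bc,\tau)$. Lemma~\ref{lem:dual} finishes the proof.
\end{proof}

\subsection{Hardness of approximating the norm rules out learning exactly above factor two}

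In the next theorem, hardness of approximation within a factor $\Gamma$ has the following meaning. A polynomial-time reduction from SAT, or from its complement, maps yes-instances to vectors of norm at most $1$ and no-instances to vectors of norm at least $\Gamma$. It also outputs a valid $R$, and the dimension depends only on the length of the formula.

\begin{theorem}
\label{thm:threshold}
Let $c\in(0,1)$ be a constant.
\begin{enumerate}
\item[(a)] If the norm is NP-hard to approximate within $2+c$, then halfspaces have no efficient robust learner in the realizable setting, proper or not, unless $\mathrm{NP}=\mathrm{RP}$.
\item[(b)] There is a family of norms with an efficient promise separation oracle that is NP-hard to approximate within $2-c$, and for which the robust loss of a halfspace is NP-hard to compute. For another family with an efficient oracle, both problems are undecidable.
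\end{enumerate}
\end{theorem}

For example, the $\ell_4\to\ell_4$ operator norm on matrices is NP-hard to approximate within any constant \cite{BV11}, and padding with zeros equalizes dimensions. So part (a) applies to perturbations bounded in that norm.

\begin{proof}
(a) By Theorem~\ref{thm:necessary}, a learner gives an efficient $\PSEP$. Given $\ba,\ba'$ with $\min\{\norm{\ba},\norm{\ba'}\}\leq1$, we show how to select one of them that has norm below $2+c$. Apply Lemma~\ref{lem:merge} with $\xi=c/4$ to $(\ba,\ba')$ and to $(\ba,-\ba')$. This gives
\[
\bp=\lambda\ba+(1-\lambda)\ba'\qquad\text{and}\qquad\bp'=\mu\ba-(1-\mu)\ba',
\]
both of norm at most $1+c/4$. With $\chi=\lambda+\mu-2\lambda\mu$, we have
\[
\mu\bp-\lambda\bp'=\chi\ba'\qquad\text{and}\qquad(1-\mu)\bp+(1-\lambda)\bp'=\chi\ba .
\]
If $0<\lambda+\mu\leq1$, then $\chi\geq(\lambda+\mu)/2$, and so $\norm{\ba'}\leq2+c/2$. If $\lambda+\mu=0$, then $\ba'=\bp$. Symmetrically, $\norm{\ba}\leq2+c/2$ if $\lambda+\mu>1$.

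To solve SAT, fix the variables one at a time. At each step, pad the two restrictions of the formula to equal length and run the selection on their vectors. If exactly one restriction is satisfiable, the selection tells us which. So a satisfiable formula leads to a satisfying assignment with high probability, and $\mathrm{NP}=\mathrm{RP}$.

(b) Let $r\geq29$ be prime, and put $\ell=\lfloor r^{1/3}\rfloor$, $t=1/2+1/\ell$ and $d=r^2$. Index the coordinates by $(i,j)\in\mathbb{F}_r^2$. View $s\in\{0,1\}^\ell$ as the coefficients of a polynomial over $\mathbb{F}_r$. Let $\bv_s$ be the indicator vector of its graph, and let $\bu_s=\bv_s/r$. For an arbitrary set $S\subseteq\{0,1\}^\ell$, define
\[
\norm{\bz}=\max\Big\{\max_i\sum_j|z_{ij}|,\ \max_{s\in S}\frac{|\ip{\bu_s,\bz}|}{t}\Big\}.
\]
We may take $R=2r$. Distinct polynomials agree on fewer than $\ell$ points. Hence, if $s\in S$, then $\norm{\bv_s}=1/t$ and $\norm{\bu_s}_*\leq t\leq5/6$. If $s\notin S$, then $\norm{\bv_s}=1$ and $\norm{\bu_s}_*\geq1$. So membership in $S$ is decided by approximating $\norm{\bv_s}$ within a factor below $1/t=2-o(1)$. It is also decided by the robust loss of $h_{\bu_s}$ on $(0.9\,\bv_s,+1)$. Let $S$ consist of the satisfiable formulas, or of the halting programs, padded to $\ell$ bits.

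It remains to implement $\PSEP$ without knowing $S$. Let $\norm{\bv}>1$. If some row $i$ has $\sum_j|v_{ij}|>1$, return the sign vector of that row, extended by zeros. Otherwise there is $s\in S$ with $|\ip{\bu_s,\bv}|>t$. No other $s'\in\{0,1\}^\ell$ satisfies this inequality, because
\[
|\ip{\bu_s,\bv}|+|\ip{\bu_{s'},\bv}|\leq\frac1r\sum_i\big(|v_{i,s(i)}|+|v_{i,s'(i)}|\big)\leq1+\frac\ell r\leq2t .
\]
Let $j_i$ maximize $|v_{ij}|$ in row $i$. If $j_i\neq s(i)$, then $|v_{i,s(i)}|\leq1/2$. So $j_i=s(i)$ for more than $2r/\ell\geq\sqrt{\ell r}$ rows. The Guruswami--Sudan algorithm \cite{GS99} lists, in polynomial time, all polynomials of degree below $\ell$ that agree with a given word of length $r$ in more than $\sqrt{\ell r}$ places. We find $s$ in this list by testing the inequality, and return $\mathrm{sign}(\ip{\bu_s,\bv})\,\bu_s$.
\end{proof}

\section{Massart Noise}
\label{sec:massart}

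We now show that the oracle required without noise is already enough under Massart noise. Throughout, $\beta=1-2\eta$.

\begin{theorem}
\label{thm:massart}
Let $\calD$ have slack $\tau$ and Massart noise $\eta$, and let $f_0:\calX\to\{\pm1\}$ be any classifier. Given examples from $\calD$, queries to $f_0$ and calls to $\PSEP$, one can find a halfspace $h_{\hat\bw}$ such that, with probability at least $1-\delta$,
\[
\Risk_{\calU}(h_{\hat\bw};\calD)\leq\err(f_0)+\eps .
\]
The time and the numbers of examples, queries and calls are $\poly(n,1/\eps,1/\beta,\log(1/\delta))$.
\end{theorem}

\begin{cor}
\label{cor:massart}
If the norm has an efficient promise separation oracle, then halfspaces have an efficient proper robust learner under Massart noise.
\end{cor}

\begin{proof}
For a halfspace with Massart noise $\eta$ on $b$-bit examples, a classifier $f_0$ with $\err(f_0)\leq\eta+\eps/2$ can be found in time $\poly(d,b,1/\eps)$ \cite{DGT19,CKMY20}. Repetition and validation give any desired confidence. Apply Theorem~\ref{thm:massart} to $f_0$ with accuracy $\eps/2$.
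\end{proof}

\paragraph{The case of $\ell_p$ perturbations} Suppose, as in \cite{MGDS20}, that the examples lie in the unit $\ell_p$ ball and the target is robust at radius $\gamma$. Let $\calB$ be the $\ell_p$ ball of radius $(1-c)\gamma$, where $0<c\leq1/2$. We may take $\tau=c$ and $R=2d/\gamma$, and a subgradient of the norm implements $\PSEP$. Corollary~\ref{cor:massart} gives robust risk $\eta+\eps$ in time $\poly(d,b,1/\eps,1/\beta,\log(1/(c\gamma\delta)))$. Thus both $\gamma$ and $c$ may be exponentially small, and the noise rate may vary with $\bx$.

\medskip
To prove Theorem~\ref{thm:massart}, we build a tester for Lemma~\ref{lem:hull} from noisy examples. Its cuts are sums of examples, whose contributions in the direction of the target may differ by exponential factors. We control this with outlier removal, following \cite{BFKV98,DV04}.

\begin{lem}
\label{lem:outlier}
Let $\norm{\bz_1}_2,\dots,\norm{\bz_m}_2\leq R$, $\lambda\in(0,1)$ and $\mu>0$. In polynomial time one can find $I\subseteq[m]$ that omits at most $(d/\lambda)\ln(1+mR^2/\mu)$ indices and satisfies
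\[
\ip{\be,\bz_i}^2\leq\lambda\Big(\mu\norm{\be}_2^2+\sum_{j\in I}\ip{\be,\bz_j}^2\Big)\qquad\text{for all }i\in I\text{ and }\be\in\bbR^d .
\]
\end{lem}

\begin{proof}
Start with $I=[m]$, and let $M=\mu\,\mathrm{Id}+\sum_{j\in I}\bz_j\bz_j^\top$. While some $i\in I$ has $\bz_i^\top M^{-1}\bz_i>\lambda$, delete it and update $M$. A deletion multiplies $\det M$ by less than $1-\lambda$, and $\det M$ always lies between $\mu^d$ and $(\mu+mR^2)^d$. This bounds the number of deletions. At the end, Cauchy--Schwarz gives $\ip{\be,\bz_i}^2\leq\lambda\,\be^\top M\be$.
\end{proof}

The next lemma rejects a candidate that has small margin on some region, or that predicts poorly on it.

\begin{lem}
\label{lem:cut}
Let $\norm{\bw}_2\leq2R$, and let $A\subseteq\calX$ have positive probability. Suppose that either
\begin{enumerate}
\item[(a)] $|\ip{\bw,\bx}|\leq1$ on $A$, or
\item[(b)] $|\ip{\bw,\bx}|>1$ on $A$ and $\Ex[y\,h_{\bw}(\bx)\mid\bx\in A]\leq\beta/2$.
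\end{enumerate}
Let $\kappa=\beta\tau/(96R^3)$. From $\poly(n,1/\beta,\log(1/\delta))$ examples conditioned on $\bx\in A$, one can compute in polynomial time a vector $\ba$ such that $\ip{\ba,\wo-\bw}>\kappa\norm{\ba}_2$ with probability at least $1-\delta$.
\end{lem}

\begin{proof}
Put $r=\tau/(3R^2)$, $\mu=(r/(3R))^2$ and $\lambda=\beta^2/(256\lceil\ln(2/\delta)\rceil)$. Draw $m$ examples $(\bx_i,y_i)$, where $m$ is a polynomial large enough that
\[
(d/\lambda)\ln(1+mR^2/\mu)\leq\beta m/16\qquad\text{and}\qquad e^{-m\beta^2/128}\leq\delta/2 .
\]
In case (a), let $\bz_i=\bx_i$ and $\be=\wo-\bw$. In case (b), let $\bz_i=\bx_i/|\ip{\bw,\bx_i}|$ and $\be=\wo$. In both cases $\norm{\bz_i}_2\leq R$ and $\norm{\be}_2\leq3R$. By \eqref{eq:target}, $\ip{\be,\bz_i}$ has sign $h_{\bw^*}(\bx_i)$, and its absolute value $r_i$ is at least $r$.

Let $I$ be given by Lemma~\ref{lem:outlier}. It is nonempty and does not depend on the labels. Write $Z=\sum_{i\in I}r_i$. Since $\mu\norm{\be}_2^2\leq r^2$, we have $\max_Ir_i^2\leq2\lambda\sum_Ir_i^2\leq2\lambda Z\max_Ir_i$. Hence $\max_Ir_i\leq2\lambda Z$ and $\sum_Ir_i^2\leq2\lambda Z^2$. Given the points, the signs $y_ih_{\bw^*}(\bx_i)$ are independent with means at least $\beta$. By Hoeffding's inequality, except with probability $e^{-\beta^2/(256\lambda)}\leq\delta/2$,
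\begin{equation}
\label{eq:signal}
\sum_{i\in I}y_i\ip{\be,\bz_i}\geq\tfrac78\beta Z .
\end{equation}

In case (a), return $\ba=\sum_Iy_i\bz_i$. Then \eqref{eq:signal} says that $\ip{\ba,\wo-\bw}\geq\frac78\beta Z$.

In case (b), return $\ba=\sum_I\big(y_i-\frac34\beta h_{\bw}(\bx_i)\big)\bz_i$. By \eqref{eq:signal}, $\ip{\ba,\wo}\geq\beta Z/8$. By Hoeffding's inequality again, $\sum_{i=1}^my_ih_{\bw}(\bx_i)\leq5\beta m/8$ except with probability $\delta/2$. At most $\beta m/16$ indices are omitted from $I$, so
\[
\ip{\ba,\bw}=\sum_{i\in I}\big(y_ih_{\bw}(\bx_i)-\tfrac34\beta\big)\leq-\frac{\beta m}8+2\cdot\frac{\beta m}{16}=0 .
\]

In both cases $\ip{\ba,\wo-\bw}\geq\beta r|I|/8>2R|I|\kappa\geq\kappa\norm{\ba}_2$.
\end{proof}

One difficulty remains. Lemma~\ref{lem:hull} returns a convex combination of accepted vectors, and the halfspaces of small error do not form a convex set. We therefore accept only vectors that nearly agree with a common reference classifier. When a vector disagrees with the reference, we either reject it or use it to improve the reference.

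\begin{proof}[Proof of Theorem~\ref{thm:massart}]
Let $\alpha=\eps/(4(d+1))$. The algorithm works in phases. Each phase has a fixed reference classifier $f$, initially $f_0$, and runs the procedure of Lemma~\ref{lem:hull} from the start. For a query $\bw$ to the tester, define
\[
A_0=\{\bx:|\ip{\bw,\bx}|\leq1\}\qquad\text{and}\qquad A_1=\{\bx:f(\bx)\ip{\bw,\bx}<-1\}.
\]
Estimate $\Pr[A_0]$ and $\Pr[A_1]$ within $\alpha/2$, and proceed as follows. Every estimate and every cut uses fresh examples.
\begin{enumerate}
\item If both estimates are at most $3\alpha/2$, accept $\bw$.
\item If the estimate for $A_0$ exceeds $3\alpha/2$, return the vector given by Lemma~\ref{lem:cut}(a) for $A_0$.
\item Otherwise, estimate $\phi=\Ex[y\,h_{\bw}(\bx)\mid\bx\in A_1]$ within $\beta/8$. If the estimate is below $3\beta/8$, return the vector given by Lemma~\ref{lem:cut}(b) for $A_1$. If not, flip $f$ on $A_1$ and begin a new phase.
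\end{enumerate}

Assume for now that all estimates are accurate and all uses of Lemma~\ref{lem:cut} succeed. We condition only on sets of probability more than $\alpha$, so rejection sampling is efficient. A cut in Step 3 is made only when $\phi\leq\beta/2$. Hence, within a phase, this is a $\kappa$-tester.

A flip is made only when $\phi\geq\beta/4$. Since $h_{\bw}=-f$ on $A_1$, it lowers $\err(f)$ by $\phi\Pr[A_1]\geq\alpha\beta/4$. So there are at most $4/(\alpha\beta)$ flips, and $\err(f)\leq\err(f_0)$ throughout. The current $f$ is evaluated by querying $f_0$ once and applying the flips in order. The total number of tester calls is thus bounded in advance by a polynomial, and a union bound justifies our assumption with probability at least $1-\delta$.

In the last phase, Lemma~\ref{lem:hull} returns $\hat\bw$ with $\norm{\hat\bw}_*\leq1$ in the convex hull of the vectors accepted in that phase. Each of these satisfies
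\[
\Pr[f(\bx)\ip{\bw,\bx}\leq1]=\Pr[A_0]+\Pr[A_1]\leq4\alpha .
\]
By Carath\'eodory's theorem, $\hat\bw$ is a convex combination of at most $d+1$ of them. Hence $\Pr[f(\bx)\ip{\hat\bw,\bx}\leq1]\leq4\alpha(d+1)=\eps$, and
\[
\Risk_{\calU}(h_{\hat\bw};\calD)\leq\Pr[y\ip{\hat\bw,\bx}\leq1]\leq\err(f)+\eps\leq\err(f_0)+\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:necessary} shows that (i) implies (ii). Corollary~\ref{cor:massart} shows that (ii) implies (iii). Taking $\eta=0$ shows that (iii) implies (i).
\end{proof}

\section{Conclusion}

For perturbations bounded in any norm, promise separation characterizes the efficient robust learnability of halfspaces. Up to polynomial factors, improper learners have no advantage over proper ones, and reaching robust risk $\eta+\eps$ under Massart noise is no harder than learning without noise. Separating over the perturbation set and evaluating the robust loss can both be strictly harder than learning.

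We have not optimized the polynomials. The degree in Theorem~\ref{thm:necessary} depends on that of the learner and is very large, and it would be interesting to reduce it. A characterization for adversaries whose perturbation set changes shape with the example remains open.

\end{document}
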